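# ON THE GLOBAL CONVERGENCE OF INTERIOR–POINT NEWTON ALGORITHMS WITHOUT CENTRALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic primal–dual interior–point Newton algorithm aims at a fraction $\sigma$ of the average complementarity product. It moves all variables, with a common step length of at most one, a fraction $\tau$ of the way to the boundary. Its global analysis has relied on an added neighborhood of the central path, or on a barrier or potential function. We prove that the unmodified algorithm converges linearly on every solvable linear program, from every positive starting point, for all $\sigma,\tau\in(0,1)$. The same holds for convex linear–quadratic problems, including discretized optimal control problems with state and control bounds, if an explicit formula shortens the step so that the complementarity gap decreases. Regularity, strict complementarity, and strict feasibility are not assumed. From feasible starting points, our bound on the rate depends only on the dimension, the parameters, and the initial centrality. It is exponentially poor in the dimension, but becomes polynomial for fixed parameters if no variable may grow by more than a fixed factor per step. We also treat semidefinite programs, with Nesterov–Todd directions and feasible starts, and a damped variant for nonlinear state equations, under positive semi–definite reduced Hessians and bounded iterates.

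**Keywords.** Interior–point algorithms, Newton's method, primal dual, fraction to the boundary, global convergence, optimal control problems, state constraints.

**AMS subject classifications.** 49M37, 90C05, 90C20, 90C22, 90C51

**1. Introduction.** Consider the problem

$$\begin{aligned}&\text{minimize} && f(y,u)\\ &\text{subject to} && C(y,u)=0,\quad y\ge0,\quad u\ge 0,\end{aligned}\tag{1.1}$$

with states $y\in\mathbb R^m$, controls $u\in\mathbb R^{n-m}$, and a state equation whose Jacobian with respect to $y$ is nonsingular. Discretized optimal control problems with state constraints have this form. After a permutation of the variables, so does every linear or quadratic program in standard form with independent equality constraints.

Vicente [14] analyzed interior–point Newton algorithms for (1.1) in which the step length is determined by the fraction–to–the–boundary rule alone. He proved local q–quadratic convergence at regular nondegenerate points satisfying second–order sufficiency. He left open the globalization of these algorithms and their behavior without regularity or strict complementarity.

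We show that the fraction–to–the–boundary rule is already enough to keep the primal–dual iterates central, when the perturbation parameter is proportional to the average complementarity product. The main result is Theorem 4.1. For linear programs it requires no globalization device at all. Table 1.1 lists the results.

TABLE 1.1

*Results of this paper. Starting points are positive, and the centering parameter and the step fraction stay in a compact subset of $(0,1)$.*

| Problem | Start | Further restriction on the step | Conclusion |
|---|---|---|---|
| Solvable linear program | any | none | linear convergence (Theorem 4.1) |
| Solvable convex linear–quadratic | any | decrease of the gap | linear convergence (Theorem 4.1) |
| Convex linear–quadratic | feasible | decrease of the gap, bounded growth | polynomial bound for fixed parameters (Theorem 3.2) |
| Nonlinear, semi–definite reduced Hessians | any | residual line search, length bound | bounded iterates have only stationary limit points (Theorem 5.1) |
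| Semidefinite program | feasible | none | linear convergence (Theorem 6.1) |

The primal–dual algorithm is due to Kojima, Mizuno, and Yoshise [8], and fixed fractions close to one have been used since its early implementations [9]. The convergence theory concerns modified algorithms. Kojima, Megiddo, and Mizuno introduced step length rules for large steps [7] and infeasible starting points [6]. Zhang [17] treated monotone linear complementarity problems, and El–Bakry, Tapia, Tsuchiya, and Zhang [3] treated nonlinear programs. Centrality is enforced in this theory by explicit conditions or by a barrier or potential function (see [16], and [4] for a recent example). For the unmodified algorithm, Vanderbei's textbook [13] gives a partial theorem, which assumes bounded iterates and step lengths bounded away from zero. Theorem 4.1 proves the second assumption and dispenses with the first. We know of no earlier proof.

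Related algorithms behave differently. Primal affine scaling converges for fractions up to $2/3$ [12], but can fail for the fraction $0.999$ [10]. A Mehrotra–type corrector can destroy convergence [2]. On nonconvex problems, the fraction–to–the–boundary rule can stall at infeasible points [15].

Our argument uses the sum of the $j$ smallest complementarity products, for each $j$. When these products are well separated from the others, their sum gains a first–order amount from centering and loses only a second–order amount to the other products. The elementary bound on second–order terms and the auxiliary points in (4.3) are standard [6], [16], [17]. The partial sums, and their comparison with the remaining infeasibility in Proposition 4.1, appear to be new.

Section 2 describes the algorithm and the basic inequality. Section 3 establishes centrality and treats feasible starting points, and Section 4 treats arbitrary ones. Sections 5 and 6 deal with nonlinear state equations and semidefinite programming. Section 7 is a summary.

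**2. The algorithm and a basic inequality.** We write $x=(y,u)$, denote the multipliers of the bounds by $z\in\mathbb R^n$, and set $w=(x,z)$. As usual, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and $e$ is the vector of ones.

ASSUMPTIONS 2.1. *The functions $f$ and $C$ are twice continuously differentiable on an open set containing $\{x:x\ge0\}$, and the partial Jacobian $C_y(x)$ is nonsingular on this set.*

Let $J=(C_y\;\,C_u)$ and $\ell(x,\lambda)=f(x)+\lambda^\top C(x)$. We use the reduced primal–dual formulation of [14, Section 5]:

$$W(x)=\begin{pmatrix}-C_y(x)^{-1}C_u(x)\\ I_{n-m}\end{pmatrix},\qquad R(w)=\begin{pmatrix}W(x)^\top(\nabla f(x)-z)\\ C(x)\end{pmatrix}.$$

The columns of $W$ span the null space of $J$. The Karush–Kuhn–Tucker (KKT) conditions are $R(w)=0$, $XZe=0$, and $w\ge0$. With the Hessian evaluated at $\lambda=-C_y^{-\top}(\nabla_yf-z_y)$, we have

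$$R'(w)=\begin{pmatrix}W^\top\nabla^2_{xx}\ell&-W^\top\\ J&0\end{pmatrix},$$

which has full row rank. For $w>0$ and $\mu>0$, the Newton direction $\Delta w=(\Delta x,\Delta z)$ solves

$$R'(w)\Delta w=-R(w),\qquad Z\Delta x+X\Delta z=\mu e-XZe.\tag{2.1}$$

Suppose that the reduced Hessian $W^\top\nabla^2_{xx}\ell\,W$ is positive semi–definite. Then

$$R'(w)(\xi,\zeta)=0\quad\Longrightarrow\quad \xi^\top\zeta\ge0,\tag{2.2}$$

because $\xi=W\xi_u$ and $\xi^\top\zeta=\xi_u^\top W^\top\nabla^2_{xx}\ell\,W\xi_u$. A solution of the homogeneous form of (2.1) has $\xi^\top\zeta=-\xi^\top X^{-1}Z\xi$, so it vanishes. Thus (2.1) has a unique solution.

DEFINITION 2.1. *Problem (1.1) is convex linear–quadratic if $C$ is affine, $f$ is quadratic, and $W^\top\nabla^2f\,W$ is positive semi–definite. It is a linear program if, moreover, $f$ is linear.*

In both cases $R$ is affine, and we write $M=R'$. For a linear program the null space of $M$ is $L\times L^\perp$, where $L$ is the null space of $J$. Hence (2.2) holds with equality.

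Put $\pi_i=x_iz_i$ and $g=x^\top z$. We omit the iteration index when possible, and mark quantities at the next iterate by $+$.

ALGORITHM 2.1 (PRIMAL–DUAL INTERIOR–POINT NEWTON ALGORITHM).

1. Choose any $w_0>0$.
2. For $k=0,1,\ldots$ do
   - 2.1 Choose $\sigma,\tau\in(0,1)$, set $\mu=\sigma g/n$, and solve (2.1).
   - 2.2 Let $\hat\alpha=\sup\{t:w+t\Delta w\ge0\}$. Choose $\alpha$ with $\tau\min\{1,\hat\alpha\}\le\alpha\le\min\{1,\tau\hat\alpha\}$.
   - 2.3 (Omitted for linear programs.) If $\Delta x^\top\Delta z>0$, replace $\alpha$ by $\min\{\alpha,\,(1-\sigma)g/(2\Delta x^\top\Delta z)\}$.
   - 2.4 Set $w^+=w+\alpha\Delta w$.

The two endpoints in Step 2.2 are the rules of [14] and [13]. Our $\mu$ is that of [13], whereas [14] takes $\sigma\min_i\pi_i$. From (2.1),

$$g^+=(1-\alpha(1-\sigma))\,g+\alpha^2\Delta x^\top\Delta z.\tag{2.3}$$

Step 2.3 therefore gives $g^+\le(1-\alpha(1-\sigma)/2)g$. Except in Corollary 4.1, we assume that for some $\kappa\in(0,1/2]$,

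$$\kappa\le\sigma_k\le1-\kappa\quad\text{and}\quad\kappa\le\tau_k\le1-\kappa\qquad\text{for all }k.\tag{2.4}$$

This covers every fixed pair $\sigma,\tau\in(0,1)$.

We call a step along the solution of (2.1) *admissible* if (2.2) holds, $0<\alpha\le1$, and $w^+\ge\kappa w$. The steps of Algorithm 2.1 on a convex linear–quadratic problem are admissible, and remain so if they are shortened. The relative changes $P=\alpha X^{-1}\Delta x$ and $Q=\alpha Z^{-1}\Delta z$ satisfy

$$P_i,Q_i\ge\kappa-1,\qquad \pi_i(P_i+Q_i)=\alpha(\mu-\pi_i),\qquad \pi_i^+=(1-\alpha)\pi_i+\alpha\mu+\pi_iP_iQ_i.\tag{2.5}$$

LEMMA 2.1. *An admissible step satisfies*

$$\pi_i^+\ge\kappa^2\pi_i+\kappa\alpha\mu\qquad\text{and}\qquad\pi_i(|P_i|+|Q_i|)\le\alpha\mu+2\pi_i.\tag{2.6}$$

*If $a,b\in\mathbb R^n$ satisfy $R'(w)(Xa,Zb)=\alpha R(w)$, then for every index set $\mathcal J$,*

$$\begin{aligned}\sum_{i\in\mathcal J}\pi_i^+\ \ge\ &(1-\alpha)\sum_{i\in\mathcal J}\pi_i+|\mathcal J|\alpha\mu-\sum_{i\in\mathcal J}\pi_i(a_iQ_i+b_iP_i+a_ib_i)\\&-\sum_{i\notin\mathcal J}\frac{\big(\alpha(\mu-\pi_i)+\pi_i(a_i+b_i)\big)^2}{4\pi_i}.\end{aligned}\tag{2.7}$$

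*Proof.* The numbers $1+P_i$ and $1+Q_i$ are at least $\kappa$, and their sum is $2-\alpha+\alpha\mu/\pi_i$. Their product is therefore at least $\kappa(2-\alpha-\kappa+\alpha\mu/\pi_i)$, which gives the first inequality. If $P_i$ and $Q_i$ are both negative, then $|P_i|+|Q_i|\le2$. Otherwise $|P_i|+|Q_i|\le P_i+Q_i+2$. This gives the second.

The vector $(X(P+a),Z(Q+b))$ lies in the null space of $R'(w)$, so

$$\sum_{i=1}^n\pi_i(P_i+a_i)(Q_i+b_i)\ge0.\tag{2.8}$$

Bound each term with $i\notin\mathcal J$ by $\pi_i(P_i+Q_i+a_i+b_i)^2/4$, expand the other terms, and use (2.5). □

Let $S_j(w)$ denote the sum of the $j$ smallest products $\pi_i$.

LEMMA 2.2. *Let $\{w_k\}$ be generated by admissible steps, and suppose that its products are not bounded away from zero. Let $j$ be the largest integer with $\inf_kS_j(w_k)=0$. Then there is $\Gamma>0$ with the following property. If $S_j(w_{k+1})\le\kappa^2\Gamma$ and $\mathcal J$ indexes the $j$ smallest products at $w_{k+1}$, then $\mathcal J$ also indexes the $j$ smallest products at $w_k$, and all other products at $w_k$ exceed $\Gamma$.*

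*Proof.* For $j=n$ there is nothing to prove. Otherwise put $3\Gamma=\inf_kS_{j+1}(w_k)$. By (2.6), the products at $w_k$ indexed by $\mathcal J$ add up to at most $\Gamma$. Each of the others is then at least $2\Gamma$. □

**3. Centrality of the iterates.** Throughout Sections 3 and 4, problem (1.1) is convex linear–quadratic. We measure centrality by $\chi(w)=n\min_i\pi_i/g\in(0,1]$.

DEFINITION 3.1. *The residual is dominated at $w>0$ if $Md=R(w)$ for some $d$ with $|d_i|\le w_i$, $i=1,\ldots,2n$.*

This holds with $d=0$ if $R(w)=0$. In Section 4 we show that on a solvable problem it holds eventually, whatever the starting point.

PROPOSITION 3.1. *Let (2.4) hold, and suppose that the residual is dominated at all iterates $w_k$, $k\ge k_0$, of Algorithm 2.1. Then these iterates satisfy*

$$\min_i\pi_i\ge\chi(w_{k_0})\,\eta^{n-1}g,\qquad\text{where }\ \eta=\frac{\kappa^3}{100n^2}.$$

*Proof.* Take $(Xa,Zb)=\alpha d$, so that $|a_i|,|b_i|\le\alpha$. By (2.6),

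$$\pi_i\,|a_iQ_i+b_iP_i+a_ib_i|\le\alpha(\alpha\mu+3\pi_i).\tag{3.1}$$

We have $g^+\le(1+4\alpha)g$. This is clear if Step 2.3 is used. For a linear program, (2.8) is an equality, so (3.1) gives $\sum_i\pi_iP_iQ_i\le4\alpha g$, and (2.3) applies.

Set $\gamma_j=\chi(w_{k_0})\eta^{n-j}$. We show by induction on $k$ that

$$S_j\ge\gamma_jg,\qquad j=1,\ldots,n.\tag{3.2}$$

This holds at $k_0$, and it always holds for $j=n$. Assume (3.2) at $w$, and suppose that $S_j^+<\gamma_jg^+$ for some $j<n$. Let $\mathcal J$ index the $j$ smallest products at $w^+$, and put $G=\sum_{i\in\mathcal J}\pi_i\ge\gamma_jg$. From (2.6), $g^+\le5g$, and $\mu\ge\kappa g/n$, we obtain

$$G\le\frac{5\gamma_jg}{\kappa^2}\le\frac{\gamma_{j+1}g}{2},\qquad\alpha\le\frac{5n\gamma_j}{\kappa^2}=\frac{\kappa\gamma_{j+1}}{20n}.$$

For $i\notin\mathcal J$ it follows that $\pi_i\ge S_{j+1}-G\ge\gamma_{j+1}g/2$. Hence the last sum in (2.7) is at most

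$$\frac{\alpha^2}{4}\sum_{i\notin\mathcal J}\Big(\frac{2\mu^2}{\pi_i}+18\pi_i\Big)\le\frac{6\alpha^2g}{\gamma_{j+1}}\le0.3\,\frac{\alpha\kappa g}{n}.$$

Now (2.7) and (3.1) give

$$S_j^+\ge(1-4\alpha)G+\alpha(1-\alpha)\mu-0.3\,\frac{\alpha\kappa g}{n}\ge(1-4\alpha)\gamma_jg+0.6\,\frac{\alpha\kappa g}{n}.$$

Since $8\gamma_j\le0.6\kappa/n$, the right side is at least $(1+4\alpha)\gamma_jg\ge\gamma_jg^+$. This contradiction proves (3.2). □

LEMMA 3.1. *If the residual is dominated at $w$ and $\min_i\pi_i\ge\gamma g$, then $|\Delta w_i|\le6w_i/\gamma$ for all $i$. Under (2.4), Algorithm 2.1 takes a step with $\alpha\ge\kappa\gamma/6$.*

*Proof.* Write $\Delta w+d=(Xp,Zq)$. This vector is in the null space of $M$, so by (2.2),

$$\sum_i\pi_i(p_i^2+q_i^2)\le\sum_i\pi_i(p_i+q_i)^2.\tag{3.3}$$

The right side is at most $\sum_i(\mu+3\pi_i)^2/\pi_i\le20g/\gamma$. Thus $|\Delta w_i|/w_i\le\sqrt{20}/\gamma+1\le6/\gamma$, and $\hat\alpha\ge\gamma/6$. Moreover,

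$$\Delta x^\top\Delta z\le\sum_i\frac{(\mu-\pi_i)^2}{4\pi_i}\le\frac{g}{2\gamma},$$

so the bound in Step 2.3 is at least $\kappa\gamma$. □

THEOREM 3.1. *Let (1.1) be convex linear–quadratic, let (2.4) hold, and let $R(w_0)=0$. Then Algorithm 2.1 satisfies*

$$g_{k+1}\le\big(1-\kappa^2\gamma/12\big)\,g_k\qquad\text{for all }k,\tag{3.4}$$

*with $\gamma=\chi(w_0)\big(\kappa^3/(100n^2)\big)^{n-1}$.*

*Proof.* All residuals vanish, so Proposition 3.1 and Lemma 3.1 apply. Use (2.3), noting that $\Delta x^\top\Delta z=0$ for a linear program. □

The dependence on $n$ becomes polynomial if the ratio test is applied to increases of the variables as well as to decreases.

THEOREM 3.2. *Under the assumptions of Theorem 3.1, shorten each step, if necessary, to the largest $\alpha$ with $w^+\le w/\kappa$. Then (3.4) holds with*

$$\gamma=\frac{\chi(w_0)}{n\,(2n)^{p}},\qquad p=\frac{2}{\kappa^3}.$$

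*Proof.* Define

$$N(w)=\max_{h>0}\ \Big(\frac{g}{nh}\Big)^{1/p}\sum_{i=1}^n\frac{h}{h+\pi_i}.$$

The maximum is attained, since the expression tends to zero as $h\to0$ and as $h\to\infty$. We claim that $N(w^+)\le\max\{n,N(w)\}$.

Suppose that $N(w^+)>n$. Let $h$ be a maximizer for $w^+$, and put $\psi_i=h/(h+\pi_i^+)$ and $\Psi=\sum_i\psi_i$. Because $\Psi<n$ and $g^+\le g$, we have

$$h<g/n\le\mu/\kappa,\qquad\Psi>n(nh/g)^{1/p}\ge n^2h/g.\tag{3.5}$$

Stationarity in $h$ reads $\sum_i\psi_i(1-\psi_i)=\Psi/p$. So some $\psi_i$ is at least $1-1/p$, which means $\pi_i^+\le h/(p-1)$. By (2.6),

$$\alpha\mu\le\frac{h}{\kappa(p-1)}.\tag{3.6}$$

Put $\omega_i=\pi_iP_iQ_i$. The convexity of $t\mapsto h/(h+t)$ gives

$$h\Big(\sum_i\frac{h}{h+\pi_i}-\Psi\Big)\ge\sum_i\psi_i^2(\alpha\mu-\alpha\pi_i+\omega_i).\tag{3.7}$$

We estimate the three terms, using $\kappa^2\pi_i\le\pi_i^+\le\pi_i/\kappa^2$ and $\psi_i\pi_i^+=h(1-\psi_i)$. First,

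$$\sum_i\psi_i^2=(1-1/p)\Psi,\qquad\sum_i\psi_i^2\pi_i\le\frac{h\Psi}{\kappa^2p}.$$

Next, $\sum_i\omega_i\ge0$, $\ \omega_i\le\alpha^2(\mu^2/\pi_i+\pi_i)/4$, and $1-\psi_i^2\le2\psi_i\pi_i^+/h$. Therefore

$$\sum_i\psi_i^2\omega_i\ge-\sum_i(1-\psi_i^2)\omega_i\ge-\frac{\alpha^2\mu^2\Psi}{2\kappa^2h}-\frac{\alpha^2g}{4}.$$

By (3.5), (3.6), and $p\ge16$, the right side of (3.7), divided by $\alpha\mu\Psi$, is at least

$$1-\frac1p-\frac{1}{\kappa^3p}-\frac{3}{4\kappa^3(p-1)}\ \ge\ 1-\frac1{16}-\frac12-\frac25\ >\ 0.$$

Together with $g^+\le g$, this gives $N(w)\ge N(w^+)$ and proves the claim.

Since $h/(h+\pi_i)\le\min\{1,h/\pi_i\}$, we have $N(w_0)\le n\chi(w_0)^{-1/p}$. By the claim, the same bound holds for every $N(w_k)$. The choice $h=\min_i\pi_i$ shows that $N(w_k)\ge\chi(w_k)^{-1/p}/2$. Hence $\min_i\pi_i\ge\gamma g$ at all iterates. By Lemma 3.1, the new ratio test permits every $\alpha\le\gamma/6$. So $\alpha\ge\kappa\gamma/6$ as before. □

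**4. Global convergence from arbitrary starting points.** Put $r=R(w_0)$. Since $R$ is affine,

$$R(w_k)=\theta_kr,\qquad\theta_k=\prod_{l<k}(1-\alpha_l).$$

Let $\theta_*=\lim_k\theta_k$, and let $\bar\theta$ be the smallest $\theta\in[0,1]$ for which $R(v)=\theta r$ has a solution $v\ge0$. Clearly $\theta_*\ge\bar\theta$. By duality for convex quadratic programs, $\bar\theta=0$ if and only if (1.1) has a solution.

THEOREM 4.1. *Let (1.1) be convex linear–quadratic and let (2.4) hold. Apply Algorithm 2.1, without Step 2.3 in the case of a linear program, from any $w_0>0$.*

1. *If (1.1) has a solution, then $\inf_k\alpha_k>0$ and $\inf_k\chi(w_k)>0$. The residual $\|R(w_k)\|$, the gap $g_k$, and the distance from $w_k$ to the set of KKT points converge to zero at least r–linearly.*
2. *If (1.1) has no solution, then $\theta_k\to\bar\theta>0$ and $\{w_k\}$ is unbounded.*

The difficulty is that the infeasibility terms in (2.7) can be as large as the gain from centering. We control them by choosing $a$ and $b$ with suitable signs.

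LEMMA 4.1. *There are $\varepsilon,H>0$ with the following property. If $w\ge0$, $R(w)=(\theta_*+\rho)r$, and $0<\rho\le\varepsilon$, then some $d$ satisfies*

$$Md=\rho r,\qquad\|d\|_\infty\le H\rho,\qquad0\le d_i\le w_i\ \text{ whenever }w_i\le\varepsilon.$$

*Proof.* For each $I\subset\{1,\ldots,2n\}$, the set $\{(\theta,v_I):v\ge0,\ R(v)=\theta r\}$ is a polyhedron, and so is closed. Choose $\varepsilon$ such that each of these finitely many sets either contains $(\theta_*,0)$ or has distance greater than $\varepsilon$ from it in the maximum norm.

Given $w$, take $I=\{i:w_i\le\varepsilon\}$. There is then a $v\ge0$ with $R(v)=\theta_*r$ and $v_I=0$. The vector $\tilde d=w-v$ satisfies $M\tilde d=\rho r$ and $\tilde d_I=w_I$.

Fix a closed orthant containing $\tilde d$. The solutions of $Md=\rho r$ in this orthant form a pointed polyhedron. Hence $\tilde d$ is the sum of a convex combination $d$ of its vertices and a vector of the same orthant. Each $d_i$ then lies between $0$ and $\tilde d_i$. Every vertex is $\rho$ times one of the finitely many basic solutions of $Md=r$, which gives $H$. □

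PROPOSITION 4.1. *Under the assumptions of Theorem 4.1, if $\theta_*>0$, then $\{w_k\}$ is unbounded.*

*Proof.* Suppose that $\theta_*>0$ and that $\{w_k\}$ is bounded. Then $\sum_k\alpha_k<\infty$. It suffices to show that the products are bounded away from zero. Indeed, the iterates then lie in a compact subset of the open orthant. There the directions are bounded and Steps 2.2 and 2.3 give step lengths bounded away from zero, a contradiction.

Assume therefore that the products are not bounded away from zero. Let $j$ and $\Gamma$ be as in Lemma 2.2, and put

$$s_k=S_j(w_k),\qquad\rho_k=\theta_k-\theta_*>0,\qquad\beta_k=\alpha_k\theta_k/\rho_k\in(0,1).$$

Then $\rho_{k+1}=(1-\beta_k)\rho_k$ and $\alpha_k\le\beta_k\rho_k/\theta_*=(\rho_k-\rho_{k+1})/\theta_*$. Since $\rho_k\to0$, we have $\sum_k\beta_k=\infty$.

For large $k$, take $d=(d_x,d_z)$ from Lemma 4.1 and set $(Xa,Zb)=\beta d$. Then $M(Xa,Zb)=\alpha R(w)$ and $\|\beta d\|_\infty\le H\alpha$. All constants below are independent of $k$.

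*The ratio $s_k/\rho_k$ is bounded.* Let $k$ be large and $s_{k+1}\le\kappa^2\Gamma$, and apply (2.7) to the set $\mathcal J$ of Lemma 2.2. The last sum is $\mathcal O(\alpha^2)$. For $i\in\mathcal J$,

$$\pi_i(a_iQ_i+b_iP_i+a_ib_i)=x_ia_i(z_i^+-z_i)+z_ib_i(x_i^+-x_i)+(x_ia_i)(z_ib_i)=\mathcal O(\alpha).$$

Hence, for some constant $K$,

$$s_k\le s_{k+1}+K(\rho_k-\rho_{k+1}).$$

Fix a large $k_0$ with $K\rho_{k_0}\le\kappa^2\Gamma/2$. If $l>k_0$ and $s_l\le\kappa^2\Gamma/2$, backward induction gives $s_k\le s_l+K\rho_k\le\kappa^2\Gamma$ for $k_0\le k\le l$. Letting $l\to\infty$ along a subsequence with $s_l\to0$, we get

$$s_k\le K\rho_k\qquad\text{for all }k\ge k_0.\tag{4.1}$$

In particular, Lemma 2.2 applies at all large $k$.

*The ratio $s_k/\rho_k$ tends to infinity.* By Lemma 4.1, each component of $a$ and $b$ either lies in $[0,\beta]$ or has absolute value at most $H\alpha/\varepsilon$. Replace the components of the second kind by zero. By (2.6), this changes $\pi_i(a_iQ_i+b_iP_i+a_ib_i)$ by $\mathcal O(\alpha)(\alpha\mu+\pi_i)$.

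This expression is affine in each of $a_i$ and $b_i$, so its maximum on $[0,\beta]^2$ is attained at a corner. The corner values are

$$0,\qquad\beta\pi_iQ_i,\qquad\beta\pi_iP_i,\qquad\beta\pi_i(P_i+Q_i+\beta).$$

By (2.5), none of them exceeds $\beta\big(\alpha\mu+\max\{1-\kappa,\beta\}\pi_i\big)$.

If $j=n$, the last sum in (2.7) is empty. If $j<n$, then $\mu\ge\kappa\Gamma/n$, and this sum is $\mathcal O(\alpha^2\mu)$. In either case, for some constant $K'$,

$$s^+\ge\big(1-\beta\max\{1-\kappa,\beta\}-K'\alpha\big)s+j\alpha\mu\,(1-\beta-K'\alpha).\tag{4.2}$$

Put $\nu=\kappa^2/2$. For large $k$ we have $K'\alpha\le K'\beta\rho/\theta_*\le\nu\beta/2$. If $\beta\le1-\nu$, then (4.2) gives $s^+\ge(1-\beta+\nu\beta/2)s$. If $\beta>1-\nu$, then (2.6) gives $s^+\ge\kappa^2s\ge2(1-\beta)s$. In both cases,

$$\frac{s_{k+1}}{\rho_{k+1}}\ge\Big(1+\frac{\nu\beta_k}{2}\Big)\frac{s_k}{\rho_k}.$$

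Since $\sum_k\beta_k=\infty$, this contradicts (4.1). □

We shall use Hoffman's bound [5]: the distance from a point to a nonempty polyhedron is at most a constant times the violation of the linear constraints that define it.

*Proof of Theorem 4.1.* If $v=(v_x,v_z)\ge0$ and $R(v)=R(w)$, then

$$(x-v_x)^\top(z-v_z)+v_z^\top x+v_x^\top z=g+v_x^\top v_z,\tag{4.3}$$

and the three terms on the left are nonnegative. For a linear program and any $d=(d_x,d_z)$ with $Md=r$, equality in (2.2) gives

$$\alpha^2\Delta x^\top\Delta z=-\alpha\theta\big(d_x^\top(z^+-z)+d_z^\top(x^+-x)\big)-\alpha^2\theta^2d_x^\top d_z.\tag{4.4}$$

*The limit $\theta_*$ equals $\bar\theta$.* Suppose that $\theta_*>\bar\theta$, and take $\bar v\ge0$ with $R(\bar v)=\bar\theta r$. The points

$$v_k=\bar v+\frac{\theta_k-\bar\theta}{1-\bar\theta}\,(w_0-\bar v)$$

are bounded, have components bounded away from zero, and satisfy $R(v_k)=R(w_k)$. By (4.3), $\|w_k\|=\mathcal O(1+g_k)$.

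With Step 2.3, the gap decreases. For a linear program, (2.3) and (4.4) give

$$g_{k+1}\le g_k+\mathcal O(\alpha_k)(1+g_k+g_{k+1}),$$

so the gap is bounded because $\sum_k\alpha_k<\infty$. In both cases $\{w_k\}$ is bounded, contrary to Proposition 4.1. Thus $\theta_*=\bar\theta$, and the same proposition gives the second assertion. From now on we assume that (1.1) has a solution, so $\theta_k\to0$.

*The step lengths are bounded away from zero.* As soon as $\theta_k\le\varepsilon$ and $H\theta_k\le\varepsilon$, Lemma 4.1 shows that the residual is dominated at $w_k$. (If $\theta_k=0$, take $d=0$.) Proposition 3.1 and Lemma 3.1 yield $\inf_k\chi(w_k)>0$ and $\bar\alpha=\inf_k\alpha_k>0$. Therefore $\theta_k\to0$ linearly. If Step 2.3 is used, the same is true of $g_k$.

*The gap tends to zero for a linear program.* Choose $\bar w=(\bar x,\bar z)\ge0$ with $R(\bar w)=0$ and maximal support, and set $d=w_0-\bar w$. Then

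$$x_k\in\bar x+\theta_kd_x+L,\qquad z_k\in\bar z+\theta_kd_z+L^\perp.$$

Let $I=\{i:\bar x_i=0\}$. Every feasible $x$ vanishes on $I$, so Hoffman's bound gives $(x_k)_I=\mathcal O(\theta_k)$. For large $k$, (4.3) with $v=\bar w+\theta_kd\ge\bar w/2$ shows that the components of $z_k$ outside $I$ are $\mathcal O(1+g_k)$.

Put $E=\theta_k(1+g_k+g_{k+1})$, and let $l,l'\in\{k,k+1\}$. The vector $(x_l-\theta_ld_x)_I$ has norm $\mathcal O(\theta_k)$ and is the restriction to $I$ of an element of $L$. It is therefore the restriction of some $\xi\in L$ with $\|\xi\|=\mathcal O(\theta_k)$. Since $\xi^\top z_{l'}=\xi^\top(\bar z+\theta_{l'}d_z)=\mathcal O(\theta_k)$, we obtain

$$(x_l)_I^\top(z_{l'})_I=\theta_l\,d_x^\top z_{l'}+\mathcal O(E).$$

Sum the identity $x_i^+z_i+x_iz_i^+=(2-\alpha)\pi_i+\alpha\mu$ over $I$, and insert this estimate. As $\theta^+=(1-\alpha)\theta$, the result is

$$\theta\,d_x^\top(z^+-z)=|I|\alpha\mu+\mathcal O(E).$$

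The left side is thus bounded below by a constant multiple of $-E$. Exchanging the roles of $x$ and $z$ gives the same bound for $\theta\,d_z^\top(x^+-x)$. By (2.3) and (4.4),

$$g_{k+1}\le(1-\kappa\bar\alpha)g_k+\mathcal O(\theta_k)(1+g_k+g_{k+1}).$$

For large $k$ this implies $g_{k+1}\le(1-\kappa\bar\alpha/2)g_k+\mathcal O(\theta_k)$. Hence $g_k\to0$ r–linearly.

*The distance to the KKT points tends to zero.* Let $w_*$ be a KKT point. The quadratic form $\xi^\top\zeta$ is positive semi–definite on the null space of $M$, so its zeros there form a subspace $\mathcal N$. By (4.3), the polyhedron

$$\mathcal S=\{w\ge0:\ w-w_*\in\mathcal N,\ z_*^\top x+x_*^\top z=0\}$$

consists of KKT points, and it contains $w_*$. Apply (4.3) with $v=(1-\theta_k)w_*+\theta_kw_0$, for which $v_x^\top v_z=\mathcal O(\theta_k)$. We get

$$z_*^\top x_k+x_*^\top z_k=\mathcal O(g_k+\theta_k),\qquad\operatorname{dist}(w_k-w_*,\mathcal N)=\mathcal O\big(\sqrt{g_k+\theta_k}\big).$$

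Hoffman's bound now gives

$$\operatorname{dist}(w_k,\mathcal S)=\mathcal O\big(\sqrt{g_k+\theta_k}\big),\tag{4.5}$$

which completes the proof. □

Global convergence is compatible with the parameter choices that give the local rates of [3] and [14]. Let $\phi(w)=\|R(w)\|+x^\top z$.

COROLLARY 4.1. *Let (1.1) be convex linear–quadratic and solvable. Apply Algorithm 2.1 from any $w_0>0$, using Step 2.3 in all cases, with $\sigma_k=1-\tau_k=\min\{1/2,\phi(w_k)\}$. Then $\phi(w_k)\to0$. If some KKT point $w_*$ has independent active constraint gradients and satisfies strict complementarity and the second–order sufficient conditions, then $w_k\to w_*$ q–quadratically.*

*Proof.* The sequence $\phi(w_k)$ decreases. If its limit were positive, (2.4) would hold. The proof of Theorem 4.1 for steps satisfying Step 2.3, which also applies to linear $f$, would then give a contradiction.

At $w_*$ the matrix of (2.1) is nonsingular [14, proof of Theorem 5.2]. So $w_*$ is an isolated KKT point, and $\mathcal S=\{w_*\}$. Estimate (4.5), with $\theta_k$ replaced by zero if $r=0$, shows that $w_k\to w_*$.

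Consequently $\Delta w=\mathcal O(\phi)$ and $\mu=\mathcal O(\phi^2)$. For each $i$, one of the ratios $\Delta x_i/x_i$ and $\Delta z_i/z_i$ is a number $\epsilon_i=\mathcal O(\phi)$. The other equals $\mu/\pi_i-1-\epsilon_i$. Thus $\hat\alpha\ge1-\mathcal O(\phi)$ and $\Delta x^\top\Delta z=\mathcal O(\phi)g$, so Step 2.3 is eventually inactive. The step then differs from the unperturbed full Newton step by $\mathcal O(\phi^2)=\mathcal O(\|w-w_*\|^2)$. □

**5. Nonlinear state equations.** For a nonlinear problem we add a line search on $\phi$ and a bound on the step. Neither involves a barrier term or a test on individual products.

ALGORITHM 5.1 (DAMPED REDUCED PRIMAL–DUAL ALGORITHM).

1. Choose any $w_0>0$ and any $\Lambda>0$.
2. For $k=0,1,\ldots$ do
   - 2.1 Choose $\sigma,\tau\in(0,1)$, set $\mu=\sigma\phi(w)/n$, and solve (2.1).
   - 2.2 Set $\alpha=\min\{\tau,\ \tau\hat\alpha,\ \Lambda/\|\Delta w\|^2\}$.
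   - 2.3 Halve $\alpha$ until $\phi(w+\alpha\Delta w)\le(1-\alpha(1-\sigma)/2)\,\phi(w)$.
   - 2.4 Set $w^+=w+\alpha\Delta w$.

The line search terminates, because

$$\phi(w+\alpha\Delta w)=(1-\alpha(1-\sigma))\,\phi(w)+o(\alpha).\tag{5.1}$$

THEOREM 5.1. *Let Assumptions 2.1 and (2.4) hold, and let the reduced Hessian be positive semi–definite at every iterate of Algorithm 5.1. If $\{w_k\}$ is bounded, then $\phi(w_k)\to0$, so every limit point is a KKT point.*

*The sequence $\{w_k\}$ is bounded if $\{x_k\}$ is bounded and each of its limit points $\bar x$ admits a vector $s$ with*

$$J(\bar x)s=0,\qquad s_i>0\ \text{ whenever }\bar x_i=0.\tag{5.2}$$

*Proof.* Suppose that $\{w_k\}$ is bounded and that $\phi(w_k)$ has a positive limit. Then $\sum_k\alpha_k<\infty$ and $\mu_k\ge\mu_*$ for some $\mu_*>0$. Also $\|w_{k+1}-w_k\|^2\le\Lambda\alpha_k\to0$. Since $R'$ is continuous and has full row rank, there are bounded vectors $d_k$ with $R'(w_k)d_k=R(w_k)$.

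Assume that the products are not bounded away from zero, and take $j$ and $\Gamma$ from Lemma 2.2. Put $\varepsilon=\kappa^2\min\{\Gamma,\mu_*/2\}$. If $S_j^+\le\varepsilon$, then $S_j\le\mu_*/2$, and (2.7) with $(Xa,Zb)=\alpha d_k$ gives

$$S_j^+\ge S_j+\alpha\big(\mu_*/2-\mathcal O(\|w^+-w\|+\alpha)\big).$$

Hence $S_j(w_{k+1})\ge\min\{\varepsilon,S_j(w_k)\}$ for all large $k$. This contradicts the definition of $j$.

The iterates thus lie in a compact subset of the open orthant. Inequality (3.3), applied to $\Delta w_k+d_k$, shows that the directions are bounded. So the trial steps of Step 2.2 are bounded away from zero, and (5.1) holds uniformly in $k$. It follows that $\inf_k\alpha_k>0$, which is impossible.

For the last assertion, suppose that along a subsequence $x_k\to\bar x$, $\|z_k\|\to\infty$, and $z_k/\|z_k\|\to\zeta\ge0$. Since $\phi(w_k)$ is bounded, $W(\bar x)^\top\zeta=0$ and $\bar x^\top\zeta=0$. The first equation gives $s^\top\zeta=0$. The second, with (5.2) and $\zeta\ne0$, gives $s^\top\zeta>0$. This is a contradiction. □

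REMARK 5.1. *Condition (5.2) allows more than $n-m$ active bounds. It holds at every point if $C_y$ is a nonsingular M–matrix and $C_u=-I$, as in standard finite difference schemes for monotone semilinear elliptic equations with distributed control. One can take $s=(C_y^{-1}e,\,e)$.*

**6. Semidefinite programming.** In this section $X$ and $Z$ are symmetric matrices of order $n$, and $L$ is a subspace of such matrices with the trace inner product. Given a strictly feasible pair $X_0,Z_0\succ0$, the optimality conditions of a semidefinite program are

$$X\in X_0+L,\qquad Z\in Z_0+L^\perp,\qquad X,Z\succeq0,\qquad g=\operatorname{tr}(XZ)=0.$$

Let $\pi_1\le\cdots\le\pi_n$ be the eigenvalues of $XZ$, and define $S_j$ and $\chi$ as before. For $X,Z\succ0$ there is a nonsingular $G$ with

$$G^{-1}XG^{-\top}=G^\top ZG=V=\operatorname{diag}(\sqrt{\pi_i}).$$

The Nesterov–Todd direction [11] is the pair $(\Delta X,\Delta Z)\in L\times L^\perp$ for which $D_x=G^{-1}\Delta XG^{-\top}$ and $D_z=G^\top\Delta Z\,G$ satisfy $D_x+D_z=\mu V^{-1}-V$. We use it in Algorithm 2.1, without Step 2.3, and define $\hat\alpha$ by positive semi–definiteness.

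THEOREM 6.1. *Let (2.4) hold, and start from a strictly feasible pair. Put $\eta=\kappa^4/(2n^2)$ and $\gamma=\chi(X_0,Z_0)\,\eta^{2^n-2}$. Then all iterates satisfy $\pi_1\ge\gamma g$ and $g^+\le(1-\kappa^2\gamma/2)\,g$.*

*Proof.* For $0\le t\le\alpha$, let $X(t)=V+tD_x$ and $Z(t)=V+tD_z$. Let $S_j(t)$ be the sum of the $j$ smallest eigenvalues of $X(t)Z(t)$. Since $D_x$ and $D_z$ are orthogonal, $S_n(t)=(1-t)g+nt\mu$.

The step rule gives $V\preceq X(\alpha)/\kappa$, and hence $X(t)\preceq X(\alpha)/\kappa$. The same holds for $Z$. The eigenvalues of a product of two positive definite matrices are monotone in each factor, so

$$S_j^+\ge\kappa^2S_j(t).\tag{6.1}$$

The matrix $A=X(t)+Z(t)$ is diagonal, with entries $A_i=(2-t)\sqrt{\pi_i}+t\mu/\sqrt{\pi_i}$. If $t\mu\le\sqrt{\pi_1\pi_{j+1}}$, then for $i\le j<l$,

$$A_l-A_i=(\sqrt{\pi_l}-\sqrt{\pi_i})\Big(2-t-\frac{t\mu}{\sqrt{\pi_i\pi_l}}\Big)\ge0.$$

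The symmetric part of $X(t)Z(t)$ is $\big(A^2-(X(t)-Z(t))^2\big)/4\preceq A^2/4$. By Ky Fan's theorem, the real parts of the eigenvalues of a matrix are majorized by the eigenvalues of its symmetric part [1, Section III.5]. So the $n-j$ largest eigenvalues of $X(t)Z(t)$ add up to at most $\sum_{i>j}A_i^2/4$. Subtracting from $S_n(t)$ gives

$$S_j(t)\ge(1-t)S_j+jt\mu-\frac{t^2}{4}\sum_{i>j}\frac{(\mu-\pi_i)^2}{\pi_i}.\tag{6.2}$$

Set $\gamma_j=\chi(X_0,Z_0)\,\eta^{2^n-2^j}$. Then $\gamma_j=\eta\sqrt{\gamma_1\gamma_{j+1}}\le\kappa/(2n)$ for $j<n$. The inequalities $S_j\ge\gamma_jg$ hold initially. Assume them at the current iterate, fix $j<n$, and put $t_j=(\kappa/n)\sqrt{\gamma_1\gamma_{j+1}}$.

We have $\pi_1\ge\gamma_1g$ and $\pi_{j+1}\ge\gamma_{j+1}g/n$. Therefore (6.2) applies for $t\le\min\{\alpha,t_j\}$, and the sum in it is at most $2g/\gamma_{j+1}$. As $t_j\le\kappa\gamma_{j+1}/n$, we obtain

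$$S_j(t)\ge(1-t)\gamma_jg+\frac{t\kappa g}{2n}.$$

If $\alpha\le t_j$, this gives $S_j^+\ge\gamma_jg$. If $\alpha>t_j$, then (6.1) gives $S_j^+\ge\kappa^3t_jg/(2n)=\gamma_jg$. Since $g^+\le g$, the induction is complete.

Finally, $\|D_x\|_F^2+\|D_z\|_F^2=\sum_i(\mu-\pi_i)^2/\pi_i\le2g/\gamma$, while $V\succeq\sqrt{\gamma g}\,I$. Hence $\hat\alpha\ge\gamma/2$ and $\alpha\ge\kappa\gamma/2$, and the bound on $g^+$ follows. □

**7. Summary.** We proved that the basic primal–dual interior–point Newton algorithm converges linearly on every solvable linear program, from any positive starting point, for any fixed centering parameter and step fraction in $(0,1)$. For convex linear–quadratic control problems it is enough to add a decrease of the complementarity gap, whatever the degeneracy of the state and control constraints. The same partial sums give convergence for nonlinear problems and for semidefinite programs under the assumptions of Sections 5 and 6.

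The proofs use a common step length for primal and dual variables and a positive centering term. They do not cover separate step lengths, Mehrotra's corrector, or the choice $\mu=\sigma\min_ix_iz_i$ and the affine–scaling algorithm of [14]. The rates depend on $n$ and are far from those seen in practice. Only Theorem 3.2 gives a polynomial bound, and its degree is large when $\tau$ is near one. Lemma 4.1 relies on polyhedrality, and we do not know whether Theorem 6.1 extends to infeasible starting points.
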